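# The Limits of Hybrid Inference in Planar and Submodular Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cuts minimize submodular Ising energies; perfect matchings minimize planar ones whose bias is confined to one face. Schraudolph and Kamenetsky asked how far the two methods can be combined. We study hybrids of one model of each kind that share $k$ nodes on the biased face. These can be solved by enumerating $2^k$ labelings.

We show that such hybrids are universal. Every function of $k$ bits given by a Boolean circuit is, up to an additive constant, the effective energy of a hybrid of polynomial size, with costs written in binary and exactly $k$ shared nodes. Computing their ground state energy is therefore equivalent, up to polynomial factors, to satisfiability of circuits with $k$ inputs. Unconditionally, a deterministic method that uses graph cuts as a black box needs $\binom{k}{\lfloor k/2\rfloor}-1$ of them, and one more suffices.

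When the planar part is replaced by one of treewidth $t$, we give an algorithm that lowers the base of the exponential to $2-\Theta(4^{-t})$. The order of this saving is optimal: unconditionally for the number of black-box graph cuts, and under the strong exponential time hypothesis (SETH) for running time. Under SETH, a minor-closed class of graphs thus admits a base below 2 iff it excludes some planar graph.

## 1. Introduction

An Ising model assigns to binary node labels $\boldsymbol y$ the energy

$$E(\boldsymbol y):=\sum_{(i,j)\in\mathcal E}[y_i\neq y_j]\,E_{ij},\tag{1}$$

where one *bias node* is held at $y_0=0$. Since $y_i=[y_i\ne y_0]$ and $2y_iy_j=y_i+y_j-[y_i\neq y_j]$, these energies are exactly the quadratic polynomials in binary variables, up to a constant. We use both forms. Costs are integers or half-integers, written in binary.

Three conditions are known to make a lowest-energy (ground) state easy to find:

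- The graph has bounded *treewidth*, and the junction tree algorithm applies.
- The model is *submodular*: all non-bias edges have non-negative cost, or equivalently all quadratic coefficients are non-positive. One graph cut then suffices (Greig et al., 1989; Kolmogorov and Zabih, 2004).
- The graph, bias node included, is *planar*. One perfect matching then suffices (Bieche et al., 1980; Barahona, 1982; Schraudolph and Kamenetsky, 2008).

Schraudolph and Kamenetsky (2008, Section 7) observe that planar and submodular pieces may be joined at articulation vertices, and ask whether this hybrid approach extends further. We determine what can be gained when two pieces meet in $k$ nodes.

### 1.1 Hybrid Models

**Definition 1** *A* hybrid *is the sum of two Ising models $P$ and $S$, with $S$ submodular, that share only the bias node and $k$* interface *nodes. All other nodes are* hidden. *The* graph of $P$ *includes the bias node and an edge, possibly of zero cost, from it to every interface node. The hybrid is* planar, *or* of treewidth $t$, *if this graph is planar, or has treewidth at most $t$.*

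We write $\boldsymbol x\in\{0,1\}^k$ for the interface labels and $|\boldsymbol x|$ for their sum. The *effective energies* $F_P(\boldsymbol x)$ and $F_S(\boldsymbol x)$ are the minima of the two energies over the hidden labels. That of the hybrid is $F_P+F_S$. Minimization preserves submodularity, so

$$F_S(\boldsymbol x\wedge\boldsymbol x')+F_S(\boldsymbol x\vee\boldsymbol x')\le F_S(\boldsymbol x)+F_S(\boldsymbol x').\tag{2}$$

In a planar hybrid, the interface lies on the biased face of $P$. It can be clamped by large biases without loss of planarity, so both effective energies can be evaluated in polynomial time. Enumerating $\boldsymbol x$ then finds a ground state in $2^k$ rounds.

### 1.2 Improving on Enumeration

Enumeration makes no use of (2), nor of the planar structure along the interface. Often it can be beaten. If $P$ consists of $k/2$ disjoint negative edges, for instance, clamping one end of each leaves a submodular model. Our results give the best base $c$ in a cost of $c^k$, up to polynomial factors:

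| Part $P$ | Optimal base | Section |
|---|---|---|
| no frustrated cycle, apart from bias edges | $\sqrt2$ | 6.3 |
| treewidth $t$ | $2-\Theta(4^{-t})$ | 6.1, 6.2 |
| planar | $2$ | 5 |

The upper bounds are algorithms. The lower bounds hold unconditionally for the number of graph cuts made by a deterministic black-box method. For running time they hold under SETH (Impagliazzo and Paturi, 2001), which implies that satisfiability of $n$-variable CNF formulas cannot be decided in $(2-\varepsilon)^n$ times polynomial time. In fact the corresponding assumption for general circuits suffices.

The first row is elementary and serves as a baseline. The last rests on an unconditional representation theorem: a planar and a submodular model together can express any efficiently computable function of their interface, without a single additional shared node.

We know of no earlier bounds for these hybrids. The closest representation result is that every set function is a difference of submodular functions (Narasimhan and Bilmes, 2005), one of which may depend on cardinality alone (Iyer and Bilmes, 2012). That result provides no graphs, and not every submodular function is the effective energy of a submodular Ising model (Živný et al., 2009). The closest complexity result is the equivalence between circuit satisfiability and satisfiability parameterized by Horn backdoors (Lampis, 2024).

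Section 2 constructs the planar part and Section 3 the submodular part. Section 4 combines them, and Section 5 derives the lower bounds. Section 6 treats hybrids that do improve on enumeration, and Section 7 lists what remains open.

## 2. Convex Cardinality Potentials via Planar Sorting

A convex function of $|\boldsymbol x|$ is far from planar as it stands: $|\boldsymbol x|^2$ is a complete graph of negative edges. We planarize it by conserving the number of cut edges along a moving path. Such conservation laws are familiar from the triangular antiferromagnet (Blöte and Hilhorst, 1982); here we use one to sort.

### 2.1 The Comparator Cell

Let $\sigma_i:=1-2y_i\in\{-1,1\}$. A *cell* is a wheel with rim $\ell,v,r,v'$, in this cyclic order, and hub $w$. Its energy is

$$(1-\sigma_wp)(1-\sigma_wq)=1-\sigma_w(p+q)+pq,\qquad p:=\frac{\sigma_\ell-\sigma_r}{2},\quad q:=\frac{\sigma_v+\sigma_{v'}}{2}.\tag{3}$$

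The right-hand side involves only edges of the wheel, and the left-hand side is a non-negative integer. It equals 1 if $p=q=0$. Otherwise it vanishes for a suitable $\sigma_w$. Comparing the paths $\ell,v,r$ and $\ell,v',r$ gives:

| Labels | Cut edges on the two paths | Minimum of (3) over $y_w$ |
|---|---|---|
| $y_\ell\ne y_r$ | one on each, in either position | 0 |
| $y_\ell=y_r$, $y_v=y_{v'}$ | the same on both | 0 |
| $y_\ell=y_r$, $y_v\ne y_{v'}$ | two on one, none on the other | 1 |

A cell can thus move a cut edge by one position for free, but must pay to create or destroy a pair.

### 2.2 The Sorting Network

**Theorem 2** *Let $\varphi:\{0,\dots,k\}\to\mathbb Z$ be convex. In polynomial time one can construct a part $P$ whose graph is planar, depends only on $k$, and has $O(k^2)$ nodes, such that $F_P(\boldsymbol x)=\varphi(|\boldsymbol x|)+\mathrm{const}$.*

**Proof** by construction. Put $d_m:=\varphi(m)-\varphi(m-1)$, so that $d_1\le\dots\le d_k$. Let $D:=\max_m|d_m|$, and choose an integer $W>D$.

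1. Draw a horizontal path $v_0,\dots,v_{2k}$ and join all its nodes to the bias node, placed below it. The $i$th interface node is $v_{2i-1}$. The even nodes are hidden *spacers*, whose bias edges have cost $W$.
2. Make $2k$ sweeps over $j=1,\dots,2k-1$. At each step, draw a cell on top of the current path, with $(\ell,v,r)=(v_{j-1},v_j,v_{j+1})$ and new nodes $v',w$. Give it $W$ times the energy (3), and replace $v_j$ by $v'$ in the current path.
3. Add the cost $d_{\lceil j/2\rceil}/2$ to the $j$th edge of the final path.

The drawing is plane. Let $\Phi(n)$ be the sum of the first $n$ costs in Step 3, which are also the $n$ smallest. Then

$$\Phi(2m)=\varphi(m)-\varphi(0),\qquad|\Phi(n)-\Phi(n')|\le D\,|n-n'|/2.$$

Consider any state with interface labels $\boldsymbol x$. Let $e$ be the number of spacers labeled 1 plus the number of cells with positive energy. If all spacers are 0, the initial path has exactly $2|\boldsymbol x|$ cut edges. Each spacer labeled 1 changes this count by at most two. So does each cell with positive energy, while the other cells preserve it. The number $n$ of cut edges on the final path therefore differs from $2|\boldsymbol x|$ by at most $2e$, and the energy is at least

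$$We+\Phi(n)\ \ge\ \varphi(|\boldsymbol x|)-\varphi(0)+(W-D)\,e.\tag{4}$$

To attain this bound with $e=0$, label the spacers 0 and let each cell move a cut edge to the left whenever it can do so for free. This is bubble sort on a binary sequence of length $2k$. After $2k$ sweeps, exactly the first $2|\boldsymbol x|$ edges are cut. ∎

Section 4.2 needs slightly more. Let $Y(\boldsymbol x)$ be the set of states with $e=0$ in which exactly the first $2|\boldsymbol x|$ edges of the final path are cut. This set does not depend on $\varphi$ or $W$. The proof shows that its members minimize the energy given $\boldsymbol x$, and that every other state costs at least

$$\gamma:=\min\Big\{W-D,\ \min_m\,(d_{m+1}-d_m)/2\Big\}\tag{5}$$

more.

## 3. Evaluating Circuits via Graph Cuts

**Definition 3** *A* circuit of size $s$ *for $h:\{0,1\}^k\to\mathbb Z$ is an acyclic network of $s$ two-input AND gates, whose inputs may be negated, together with integers $c_0$ and $c_g$ such that $h(\boldsymbol x)=c_0+\sum_gc_g\,g(\boldsymbol x)$. Here $g$ ranges over the $k$ inputs and the $s$ gates.*

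An ordinary Boolean circuit that outputs $h$ in binary is a special case.

Minimum cuts can evaluate monotone circuits by means of geometrically decreasing weights (Goldschlager et al., 1982). On inputs of fixed cardinality, negations can be replaced by threshold functions (Berkowitz, 1982). We use both ideas. The additional difficulty is that every gate leaves behind an input-dependent energy, which may far exceed $h$. We arrange for the total of these energies to depend on $|\boldsymbol x|$ alone.

**Theorem 4** *Given a circuit of size $s$ for $h$, one can construct in polynomial time a submodular part $S$ with $2(k+1)(k+s)$ hidden nodes, and a function $\psi:\{0,\dots,k\}\to\mathbb Z$, such that*

$$F_S(\boldsymbol x)=h(\boldsymbol x)+\psi(|\boldsymbol x|).\tag{6}$$

*For every $\boldsymbol x$ the minimizing hidden labels are unique.*

**Proof** For each $m\in\{0,\dots,k\}$ and each input or gate $g$, introduce two hidden nodes, with labels $u_g^m$ and $\bar u_g^m$. These are separate variables, and the bar is part of the name. In reverse topological order define

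$$W_g:=1+|c_g|+3\sum_{g\to g'}W_{g'},\tag{7}$$

where the sum is over the wires leaving $g$. Then raise the weights of all $k$ inputs to their maximum $W_0$. All weights have polynomially many bits. For each $m$, the energy has three kinds of terms.

*Inputs.* For input $i$, add

$$W_0\,u_i^m\,(2m+1-2|\boldsymbol x|-2x_i)\;+\;W_0\,\bar u_i^m\,(2m-1-2|\boldsymbol x|+2x_i).\tag{8}$$

This is minimized by $u_i^m=[\,|\boldsymbol x|+x_i\ge m+1\,]$ and $\bar u_i^m=[\,|\boldsymbol x|-x_i\ge m\,]$.

*Gates.* Let $(a,\bar a)$ and $(b,\bar b)$ be the pairs belonging to the two inputs of gate $g$. For a negated input, exchange the members of the pair. With $(u,\bar u):=(u_g^m,\bar u_g^m)$, add $W_g$ times

$$u\,(3-2a-2b)+\bar u\,(1-2\bar a-2\bar b)+\bar a+\bar b-a\bar b-\bar ab.\tag{9}$$

This is minimized by $u=a\wedge b$ and $\bar u=\bar a\vee\bar b$. The first two summands then equal $-ab$ and $-(\bar a+\bar b+\bar a\bar b)$, so the minimum of (9) is

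$$-(a+\bar a)(b+\bar b).\tag{10}$$

*Outputs.* For every $g$, add $c_g\,u_g^m$.

All quadratic coefficients are non-positive, so the model is submodular. The minimizing rules above, applied in topological order, define the *intended* labels. By induction they are:

| | $u_g^m$ | $\bar u_g^m$ | sum |
|---|---|---|---|
| $\lvert\boldsymbol x\rvert<m$ | 0 | 0 | 0 |
| $\lvert\boldsymbol x\rvert=m$ | $g(\boldsymbol x)$ | $1-g(\boldsymbol x)$ | 1 |
| $\lvert\boldsymbol x\rvert>m$ | 1 | 1 | 2 |

Suppose a labeling differs from the intended one, and correct the first wrong node, which belongs to $g$, say. Its coefficient in its own term is an odd multiple of $W_g$, so that term decreases by at least $W_g$. Changing one of $a,\bar a,b,\bar b$ alters (9) by at most 3. Hence all other terms together increase by at most $|c_g|+3\sum_{g\to g'}W_{g'}<W_g$. The intended labeling is therefore the unique minimizer.

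It remains to evaluate its energy. The minima of (8), summed over $i$, form a symmetric function of $\boldsymbol x$. By (10) and the last column of the table, each gate term depends only on $|\boldsymbol x|$. The output terms sum to $h(\boldsymbol x)-c_0+|\boldsymbol x|\sum_gc_g$. This proves (6), and gives $\psi$ explicitly. ∎

Two features of $\psi$ will be used below. First, it does not depend on which wires are negated. Second, it can be made as strongly concave as we please. Joining every two interface nodes by an edge of cost $\Lambda\ge0$ keeps $S$ submodular and replaces $\psi(m)$ by

$$\psi(m)+\Lambda\,m(k-m),\tag{11}$$

which lowers each second difference by $2\Lambda$.

## 4. Universality of Planar Hybrids

### 4.1 Effective Energies

**Theorem 5** *Given a circuit of size $s$ for $h:\{0,1\}^k\to\mathbb Z$, one can construct in polynomial time a planar hybrid with $k$ interface nodes and $O(k(k+s))$ hidden nodes such that*

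$$F_P(\boldsymbol x)+F_S(\boldsymbol x)=h(\boldsymbol x)+\mathrm{const}\qquad\text{for all }\boldsymbol x\in\{0,1\}^k.$$

**Proof** Take $S$ from Theorem 4, make $\psi$ concave by (11), and apply Theorem 2 to $\varphi:=-\psi$. ∎

### 4.2 Marginal Probabilities

An approximate version holds for the Markov random field $\mathbb P(\boldsymbol y)\propto e^{-E(\boldsymbol y)}$. Here the number of optimal hidden states of $P$ matters, and it varies with $\boldsymbol x$. We break these ties and let the circuit cancel the cost of doing so.

**Theorem 6** *Given a circuit of size $s$ for $h$, and $\varepsilon>0$, there is a planar hybrid with $k$ interface nodes whose marginal probability of each $\boldsymbol x$ is within a factor $1+\varepsilon$ of $e^{-h(\boldsymbol x)}/\sum_{\boldsymbol x'}e^{-h(\boldsymbol x')}$. Its number of nodes is polynomial in $k+s$ and independent of $\varepsilon$.*

**Proof** Number the edges of the graph in Theorem 2 from 1 to $J$. Let $T$ be the energy that charges $2^j$ for cutting edge $j$, and let $\tau(\boldsymbol x)$ be its minimum over $Y(\boldsymbol x)$. The graph is connected, so a cut determines its state, and the minimizer is unique.

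If $\gamma\ge2^{J+1}$ in (5), adding $T$ to $P$ selects this state and adds $\tau$ to $F_P$. In particular, $\tau$ can be computed by a planar ground state calculation. It therefore has a circuit of size polynomial in $k$.

Apply Theorem 4 to a circuit for $-\tau$ that also contains the gates of the circuit for $h$, with coefficient zero. Proceed as in Theorem 5, choosing $\Lambda$ and $W$ so that $\gamma\ge2^{J+1}$, and add $T$. The resulting energy $E^*$ has constant effective energy. For each $\boldsymbol x$ it has a unique minimizer, and all other states with that interface cost at least $1/2$ more.

Now let $c_g$ be the coefficients of $h$, and put

$$E^h:=\sum_{m,g}c_g\,u_g^m-|\boldsymbol x|\sum_gc_g.$$

This is a sum of bias terms of $S$, and equals $h(\boldsymbol x)-c_0$ at the minimizer. With $N$ nodes and $H:=\max|E^h|$, the marginal of $\beta E^*+E^h$ is proportional to $e^{-h(\boldsymbol x)}(1+\eta_{\boldsymbol x})$, where $0\le\eta_{\boldsymbol x}\le2^Ne^{2H-\beta/2}$. Choose the integer $\beta$ so that this bound is at most $\varepsilon$. ∎

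### 4.3 The Role of the Bias

The spacers in Theorem 2 use the bias that a planar model permits on one face. Some such device is necessary.

**Theorem 7** *Let $k=4$. If no hidden node of $P$ is adjacent to the bias node, then no planar hybrid has effective energy $\sum_{i<j}x_ix_j+\mathrm{const}$.*

**Proof** Suppose one does. Move the biases of the interface nodes into $S$, so that $F_P(\boldsymbol x)=F_P(\neg\boldsymbol x)$. By (2), all incomparable $\boldsymbol x,\boldsymbol x'$ satisfy

$$F_P(\boldsymbol x\wedge\boldsymbol x')+F_P(\boldsymbol x\vee\boldsymbol x')>F_P(\boldsymbol x)+F_P(\boldsymbol x').\tag{12}$$

Number the interface nodes in their cyclic order around the bias node, and delete that node. Take optimal states of $P$ for $1100$ and $0110$. Split the nodes into those where the two states agree and those where they differ. Every edge between these sets is cut in exactly one of the states. Flipping a connected component of either set in both states therefore preserves their total energy.

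By planarity, either nodes 1 and 3 or nodes 2 and 4 lie in different components. In the first case, flipping the component of node 1 gives

$$F_P(0100)+F_P(1110)\le F_P(1100)+F_P(0110).$$

In the second, flipping the component of node 2 and using label symmetry gives

$$F_P(1000)+F_P(1101)\le F_P(1100)+F_P(1001).$$

Both contradict (12). ∎

## 5. Lower Bounds for Planar Hybrids

### 5.1 Running Time

**Theorem 8** *For any function $t(k)\ge1$, the following are equivalent:*

1. *The ground state energy of planar hybrids with $k$ interface nodes can be computed in $t(k)$ times polynomial time.*
2. *Satisfiability of Boolean circuits with $k$ inputs can be decided in $t(k)$ times polynomial time.*

*If the first statement holds just for hybrids whose non-zero costs are all $\pm1$, then the second holds for Boolean formulas.*

**Proof** Given a circuit, apply Theorem 5 to minus its output. The additive constant is known, so the ground state energy decides satisfiability.

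Conversely, the predicate $F_P(\boldsymbol x)+F_S(\boldsymbol x)\le\theta$ can be evaluated in polynomial time. It can therefore be compiled into a circuit of polynomial size with $k$ inputs. Binary search on $\theta$ finds the ground state energy.

A formula can be rebalanced to logarithmic depth (Spira, 1971). Each gate then feeds at most one other, so the weights (7) are polynomially bounded. Hence so are $\psi$, $\Lambda$, and all other costs. Double the costs to make them integers.

Now replace each edge of cost $\pm n$ by $n$ paths of length two through new hidden nodes, each path having costs $+1$ and $\pm1$. For a bias edge, put the second of these costs next to the bias node. Minimizing over the new nodes restores the old cost. The graph of $P$ stays planar, and $S$ stays submodular. ∎

Under SETH, the base 2 is thus optimal even for unit costs. For general costs, much smaller gains would already be remarkable. Williams (2013) proved that deciding circuit satisfiability in $2^k/f(k)$ times polynomial time, for a superpolynomial $f$, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. By Theorem 8, the same gain for planar hybrids has the same consequence.

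### 5.2 The Number of Graph Cuts

Methods such as dual decomposition treat the graph cut solver as a black box. For these we need no complexity assumption.

**Definition 9** *A* black-box method *is a deterministic procedure that is given $P$ and a bound on the total absolute cost of $S$. It accesses $S$ only through* calls. *A call specifies a submodular function $Q$ on $\{0,1\}^k$, and returns the minimum of $F_S+Q$ and some minimizer $\boldsymbol x$. The method must output the interface labels of a ground state.*

When $Q$ is quadratic, a call is one graph cut. A *chain* is a set of binary vectors that is totally ordered coordinatewise. The following standard device (*cf.* Ishikawa, 2003) lets one call search a product of chains.

**Theorem 10** *Partition the interface into blocks, and choose for each block $j$ a chain of labelings and an arbitrary function $f_j$ on that chain. One call with quadratic $Q$ minimizes $F_S+\sum_jf_j$ over the product of the chains.*

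**Proof** A chain is defined by clamping its constant coordinates, and requiring $x_i\ge x_{i'}$ whenever coordinate $i$ switches on no later than $i'$. Enforce these conditions by large biases and large multiples of the submodular penalties $x_{i'}(1-x_i)$. The elements of a chain are affinely independent, so $f_j$ agrees on them with an affine function. Add these functions to $Q$. ∎

For the lower bound we hide one slightly better point in a symmetric submodular function, as is usual in oracle arguments (*cf.* Svitkina and Fleischer, 2011). Say that $P$ *isolates* a set $C$ of vectors of equal cardinality if $F_P$ is constant on $C$ and larger by at least 1 elsewhere.

**Theorem 11** *Let $k\ge2$ and let $P$ isolate $C$. After the costs of $P$ are multiplied by a large enough integer, every black-box method needs at least $|C|-1$ calls for some $S$.*

**Proof** For $\boldsymbol z\in C$, the functions $-[\boldsymbol x=\boldsymbol z]$ have circuits that differ only in their negations. Theorem 4 and (11) give submodular parts $S_{\boldsymbol z}$ with effective energies

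$$\psi(|\boldsymbol x|)-[\boldsymbol x=\boldsymbol z],$$

for a common $\psi$ whose second differences are at most $-2$. Scale $P$ so that $\boldsymbol z$ is the unique optimal interface labeling for $S_{\boldsymbol z}$. Supply the same bound on the costs for every $\boldsymbol z$.

Answer each call with the minimum $\mu$ and a minimizer of $R(\boldsymbol x):=\psi(|\boldsymbol x|)+Q(\boldsymbol x)$. This answer is valid for $S_{\boldsymbol z}$ whenever $R(\boldsymbol z)\ge\mu+1$. For distinct $\boldsymbol z,\boldsymbol z'\in C$, concavity of $\psi$ and submodularity of $Q$ give

$$R(\boldsymbol z)+R(\boldsymbol z')\ \ge\ R(\boldsymbol z\wedge\boldsymbol z')+R(\boldsymbol z\vee\boldsymbol z')+2\ \ge\ 2\mu+2.$$

Each answer therefore excludes at most one member of $C$. After fewer than $|C|-1$ calls, two members remain, and they require different outputs. ∎

**Theorem 12** *For $k\ge2$, planar hybrids can be solved with $\binom{k}{\lfloor k/2\rfloor}$ calls, and every black-box method needs at least $\binom{k}{\lfloor k/2\rfloor}-1$ calls in the worst case.*

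**Proof** The cube $\{0,1\}^k$ can be partitioned into $\binom{k}{\lfloor k/2\rfloor}$ chains (de Bruijn et al., 1951). Evaluate $F_P$ along each chain and apply Theorem 10 with a single block.

For the lower bound, Theorem 2 with $\varphi(m)=|m-\lfloor k/2\rfloor|$ isolates all vectors of cardinality $\lfloor k/2\rfloor$. Apply Theorem 11. ∎

## 6. Hybrids of Bounded Treewidth

Chains save only a factor of order $\sqrt k$ in Theorem 12, as they do in Hansel's (1966) method for identifying monotone functions. If $P$ has small separators, however, this saving can be collected many times over.

### 6.1 Computing Ground States via Chain Partitions

Enumerating a separator costs a factor $2^{t+1}$, while chains on a block of $b$ interface nodes save a factor $\sqrt b$. We choose $b$ so that the saving is twice the cost.

**Theorem 13** *For fixed $t$, a ground state of a hybrid of treewidth $t$ can be found with at most $2\,(2-4^{-t}/32)^k$ graph cuts, and polynomial additional work for each.*

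**Proof** Compute a tree decomposition of the graph of $P$ with bags of size at most $t+1$ (Bodlaender, 1996). By duplicating bags, make the tree rooted and binary, and assign every interface node to a bag containing it, with at most one assigned to each bag.

Set $b:=4^{t+2}$. While the tree holds at least $b$ assigned nodes, detach a lowest subtree that holds at least $b$. Each detached piece holds fewer than $2b$, and the final remainder holds fewer than $b$. The number $r$ of detached pieces thus exceeds $k/(2b)-1$. The pieces and the remainder partition the interface into blocks.

Let $\Sigma$ be the union of the root bags of the detached pieces, so that $|\Sigma|\le(t+1)r$. A node outside $\Sigma$ occurs in the bags of only one piece, counting the remainder as a piece. Once $\Sigma$ is labeled, the energy of $P$, minimized over its other hidden nodes, is therefore a sum of functions $f_j$ of the individual blocks. The junction tree algorithm evaluates these functions.

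Partition the labelings of each block of size $n$ into $\binom n{\lfloor n/2\rfloor}$ chains. For every labeling of $\Sigma$ and every choice of one chain per block:

1. Discard the chain elements that disagree with the labeling of $\Sigma$. Skip this choice if a chain becomes empty.
2. Minimize $F_S+\sum_jf_j$ over the product of the chains by Theorem 10.

Every labeling of the interface and $\Sigma$ is covered, so the best result extends to a ground state. Since $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ for $n\ge1$, the number of graph cuts is at most

$$2^{(t+1)r}\,2^k\,b^{-r/2}=2^{k-r}\le2\cdot2^{(1-\delta)k},\qquad\delta:=\frac1{2b}=\frac{4^{-t}}{32}.$$

Finally, $2^{1-\delta}\le2-\delta$ for $0\le\delta\le1$. ∎

### 6.2 A Matching Lower Bound

A separator of about $q$ nodes can hold a counter with $2^q$ levels. Confining a walk to that many levels loses only $O(4^{-q})$ bits per step, as is known from the theory of codes with bounded running sum (Chien, 1970). This matches the saving above.

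**Theorem 14** *Let $t\ge7$, $q:=t-5$, and*

$$\lambda:=2\cos\frac{\pi}{2^q+1}\ \ge\ 2-1024\,\pi^2\,4^{-t}.$$

*For even $k$, black-box methods for hybrids of treewidth $t$ need at least $2^{-q}\lambda^k-1$ calls. If the ground state energy of these hybrids can be computed in $c^k$ times polynomial time for some $c<\lambda$, then satisfiability of circuits with $n$ inputs can be decided in $(2-\varepsilon)^n$ times polynomial time for some $\varepsilon>0$, and SETH fails.*

**Proof** Read $\boldsymbol x$ as a walk that steps up when $x_i=1$ and down otherwise. Let $C$ consist of the walks that start and end at a level $a$ and stay within $\{0,\dots,2^q-1\}$. They all have cardinality $k/2$.

The adjacency matrix $A$ of the path on these levels has largest eigenvalue $\lambda$. Since $k$ is even, $\operatorname{tr}A^k\ge\lambda^k$. Choosing $a$ to maximize $(A^k)_{aa}$ gives $|C|\ge2^{-q}\lambda^k$.

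To isolate $C$, introduce counter bits $r_{i,j}$ and carry bits $z_{i,j}$. For $1\le i\le k$ and $1\le j\le q$, require

$$r_{i,j}=r_{i-1,j}\oplus z_{i,j-1},\qquad z_{i,j}=z_{i,j-1}\wedge[r_{i-1,j}=x_i].\tag{13}$$

Also require $z_{i,0}=1$, $z_{i,q}=0$, and that both $r_{0,\cdot}$ and $r_{k,\cdot}$ spell $a$, least significant bit first. These conditions describe an up-down counter that never overflows. They can be met iff $\boldsymbol x\in C$.

The conditions on single bits are enforced by unit biases. Each instance of (13) is a relation on five bits. For every allowed tuple, add a hidden node with label $u$ and energy $u\,(2\Delta-1)$, where $\Delta$ is the Hamming distance of the five bits from that tuple. This energy is quadratic. Minimized over the new nodes, the terms sum to $-1$ if (13) holds and to $0$ otherwise. The resulting part $P$ isolates $C$.

Visit the pairs $(i,j)$ in lexicographic order. For each hidden node $u$ of that relation, form a bag containing

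$$y_0,\quad x_i,\quad r_{i,1},\dots,r_{i,j},\quad r_{i-1,j},\dots,r_{i-1,q},\quad z_{i,j-1},\quad z_{i,j},\quad u.$$

These bags have $q+6=t+1$ nodes and form a path decomposition. Theorem 11 now gives the first claim.

For the second, take a circuit with $n$ inputs and choose an even $k=n/\log_2\lambda+O(1)$ with $2^{-q}\lambda^k\ge2^n$. The number of members of $C$ that precede $\boldsymbol x$ lexicographically can be computed in polynomial time from the powers of $A$. Its last $n$ bits map $C$ onto $\{0,1\}^n$.

Let $h(\boldsymbol x)$ be minus the output of the circuit on these bits. Take $S$ from Theorem 4, and multiply $P$ by an integer exceeding the range of $F_S$. The ground state energy is then a known constant plus $\min_Ch$, which decides satisfiability. For $c<\lambda$ we have $c^k=O((2-\varepsilon)^n)$ for some $\varepsilon>0$. ∎

### 6.3 Which Graphs Admit a Speedup?

**Theorem 15** *Assume SETH, and let $\mathcal G$ be a minor-closed class of graphs. Hybrids in which the graph of $P$ belongs to $\mathcal G$ can be solved in $(2-\varepsilon)^k$ times polynomial time, for some $\varepsilon>0$, iff $\mathcal G$ excludes some planar graph.*

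**Proof** A minor-closed class that excludes a planar graph has bounded treewidth (Robertson and Seymour, 1986), so Theorem 13 applies. Any other class contains all planar graphs, so Theorem 8 applies. ∎

One can also restrict signs instead of structure. Suppose that every cycle of $P$ avoiding the bias node has an even number of negative edges. Then complementing the labels on some node set $U$ makes $P$ submodular (Harary, 1953). Replacing $U$ by its complement if necessary, we may assume that it contains at most $k/2$ interface nodes. Enumerating these leaves one graph cut per labeling, for at most $2^{k/2}$ in total.

Conversely, $k/2$ disjoint edges of cost $-1$ isolate $2^{k/2}$ vectors, from which $k/2$ free bits can be read off directly. Theorem 11 and the last paragraph of the proof of Theorem 14 then show that the base $\sqrt2$ is optimal, in the same two senses as before.

## 7. Discussion and Outlook

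Each part of a planar hybrid is tractable, yet their sum can express any circuit on their interface. In the worst case, and as a function of the interface size, combining the two solvers is therefore exactly as difficult as general exhaustive search. Combining graph cuts with junction trees does give an exponential gain, and we have determined its order for every treewidth.

Our lower bounds use submodular parts that are biased and non-planar. They do not settle the case in which $S$ is itself a biased planar grid, attached to $P$ along one side.

The counter in Theorem 14 is also non-planar. Parts that are both planar and of treewidth $t$ may allow a larger saving than Theorem 13 provides.

Finally, Theorem 7 shows that universality fails when the hidden planar nodes carry no bias, but it supplies no algorithm. Can the base be lowered below 2 in that case?
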